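\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\real}{\mathsf{real}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\sdpl}{\mathsf{SDPL}}
\newcommand{\smooth}{\mathsf{Smooth}}
\newcommand{\Net}{\mathsf{Net}}
\newcommand{\net}{\mathsf{net}}
\newcommand{\Back}{\mathsf{Back}}
\newcommand{\Kn}{\mathsf{Kn}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\den}[1]{\llbracket #1 \rrbracket}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The cost of eliminating reverse derivatives\\ from a first-order recursive language}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
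\maketitle

\begin{abstract}
Abadi and Plotkin's differentiable language has first-order recursion over tuples of reals and a primitive for reverse derivatives. Without that primitive, its only unbounded store is the call stack. We study source transformations that compute exact reverse derivatives of programs in this fragment, stay inside the fragment, and are correct for all smooth interpretations of the non-arithmetic operation symbols. We prove that none has constant overhead. For each $d\ge 10$ there is a short program on $\R^d$ on which every such transformation has worst-case overhead $\Omega(d)$, however large its output, so forward mode is optimal for that program. If stack frames may grow by only a sufficiently large constant factor, the optimal worst-case overhead, over all programs and all runs of at most $T$ steps, is $2^{\Theta(\sqrt{\log T})}$. The upper bound is attained by a new transformation for general recursion.
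\end{abstract}

\section{Introduction}

Reverse differentiation is used throughout machine learning because it is cheap. The gradient of a function of $d$ variables costs a constant multiple of the function itself, whereas forward differentiation costs about $d$ times as much. This is the \emph{cheap gradient principle} \cite{BS,GW}. Once differentiation is regarded as part of a programming language, the principle becomes a question about the language: can it express the cheap gradients of its own programs?

Two works give a precise setting for this question. Abadi and Plotkin \cite{AP} define a first-order language with conditionals, recursive definitions and a reverse derivative $\rd$, which they evaluate by recording an execution trace. Cruttwell, Gallagher and Pronk \cite{CGP} interpret this language, which they call $\sdpl^+$, in reverse differential restriction categories. They also justify \emph{source transformations}, the main alternative to tracing, for conditionals and while-loops. They observe that such techniques are not used for general recursion, and they treat recursion by traces.

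There is an evident difficulty. Reverse mode must recover the intermediate values of a run in the opposite order. For a loop, one can keep these values on the call stack. A recursive program is already using that stack, and $\sdpl^+$ has no lists, arrays or function values in which to keep a tape. One can instead recompute each call when its derivative is needed, at an overhead proportional to the depth of the recursion, or fall back on forward mode, at overhead $d$.

In the present paper we show that this difficulty cannot be removed, and we measure it. Call a program \emph{plain} if it does not contain $\rd$. A source transformation must turn a plain program into a plain program computing its exact reverse derivative, for every smooth interpretation of the non-arithmetic operation symbols. We place no restriction on how the new program is found. Our results are as follows; logarithms are to base $2$.
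\begin{enumerate}
\item \emph{The cheap gradient principle fails.} For each $d\ge10$ there is a plain program $\Net_d$ on $\R^d$ such that every source transformation has overhead $\Omega(d)$ on arbitrarily long runs of $\Net_d$. Forward mode attains $O(d)$.
\item \emph{The overhead can be made subpolynomial, independently of $d$.} For each $\kappa\ge1$ there is a transformation which enlarges stack frames by a factor $O(\kappa)$ and has overhead $O(\kappa\,4^{\sqrt{(\log T)/\kappa}})$ on every run of $T$ steps.
\item \emph{This is optimal up to the constant in the exponent}, for large $T$ and $\kappa\le \log T/(\log\log T)^2$. With frames enlarged by $O(\kappa)$, the worst-case overhead over all programs is at least $2^{\Omega(\sqrt{(\log T)/\kappa})}$. In particular, for constant $\kappa$ it exceeds every power of $\log T$.
\end{enumerate}
A second stack restores constant overhead, by the classical algorithm. So $\rd$, implemented with a tape, is asymptotically faster than anything that can be written without it.

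Section~\ref{sec:upper} gives the transformation, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:cons} combines them. The lower bound counts only the uses of one operation symbol and its derivatives. All other smooth computation is free, and the stack is unbounded. Thus the bound covers programs that mix forward and reverse mode, use higher derivatives, or encode stored values nonlinearly. It holds for a generic interpretation of that symbol. We do not prove it for any particular arithmetic operation.

The known transformations with constant overhead have more storage than the call stack. Tapenade keeps a separate tape \cite{HP}. Pearlmutter and Siskind \cite{PS} use closures, as do Brunel, Mazza and Pagani \cite{BMP}; Wang et al.\ \cite{Wang} use delimited continuations; see also the complexity analysis of Smeding and V\'ak\'ar \cite{SV}. Lucatelli Nunes, Plotkin and V\'ak\'ar \cite{LPV} give a transformation for iteration whose target is dependently typed. The choice between taping and recomputing each call is the \emph{call tree reversal} problem \cite{GW,Naumann}, which optimizes within a fixed class of schedules. Griewank's checkpointing \cite{Griewank} trades time for the \emph{amount} of memory. Siskind and Pearlmutter \cite{SP} extend it to arbitrary programs by saving interrupted computations, which a plain program cannot do. Our question concerns the way memory is accessed, and we know of no earlier lower bound for it.

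Several of our tools have older sources. Comparing control structures over uninterpreted operations goes back to Paterson and Hewitt \cite{PH}. Lemma~\ref{lem:floor} is a form of the cost of reversing a chain with few registers, studied by Chandra \cite{Chandra}, Swamy and Savage \cite{SS}, and Griewank \cite{Griewank}. Reading a pebbling off an arbitrary oracle computation is an idea from cryptography \cite{DNW,DKW}, and measuring smooth communication by rank is due to Abelson \cite{Abelson}. Cutting a pushdown run into pieces with one gap is a standard device for context-free recognition \cite{BCMV}, and our recursion, which pays a factor of two per stage, resembles Bennett's reversible simulation \cite{Bennett}. The main new ingredient is the argument of Sections~\ref{sec:order} and~\ref{sec:passes}, which shows that a single stack forces repeated reverse sweeps, and that the repetitions multiply under nesting.

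\section{Background: Relevant Structures}

We first fix the language and its semantics, and then the way we count time and storage.

\subsection{The language and its smooth interpretation}

The types of $\sdpl^+$ are generated from $\real$ and $1$ by products. Terms are built from variables, real constants, addition, operation symbols, tuples, projections, \texttt{let}, conditionals, first-order recursive definitions and $\rd$. The body of a recursive definition has no free ordinary variable other than its argument \cite{AP,CGP}. Each operation symbol $\op:A\to B$ comes with a symbol $\op_R:A\times B\to A$, and hence with $\op_{RR}$, and so on. We assume that the signature contains real arithmetic, the predicate $<$, and integer division. Integers are stored as reals, and integer division is a locally constant operation defined near the integer points.

We work in the category $\smooth_P$, whose maps $\R^n\to\R^m$ are smooth functions defined on open subsets. This is the standard example of a reverse differential restriction category \cite{RDC,CGP}, with
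\[
  R[f](x,a)=f'(x)\tr a ,
\]
defined exactly when $f(x)$ is. An interpretation gives the arithmetic symbols their usual meaning and satisfies $\den{\op_R}=R[\den{\op}]$. Each predicate is true on an open set, false on a disjoint open set, and undefined elsewhere.

\begin{definition}
A program is \textbf{plain} if it does not contain $\rd$. A \textbf{source transformation} assigns to each plain program $P$ a plain program $Q$ such that $\den{Q}=R[\den{P}]$ in every interpretation in $\smooth_P$.
\end{definition}

A transformation that is sound in all reverse differential restriction categories is in particular sound in $\smooth_P$, so our lower bounds apply to it.

\subsection{Stack machines}

\begin{definition}
A \textbf{stack machine} of \textbf{width} $S$ has a finite set of labels, a current \textbf{frame} $r\in\R^S$, and a stack of label--frame pairs. Each label carries one of the following instructions.
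\begin{enumerate}
\item An \textbf{assignment} $r\leftarrow F(r)$, where $F$ is built from constants, tuples, projections, additions, and at most one occurrence of an operation symbol.
\item A \textbf{test}, which chooses the next label from a predicate on $r$, or from the integer nearest to a coordinate of $r$. (A tie is undefined.)
\item A \textbf{push}, which stores the current label and frame.
\item A \textbf{pop}, which removes the top pair $(l',r')$, replaces $r$ by a tuple of coordinates of $r$ and $r'$, and continues at a label depending on $l'$.
\item A \textbf{halt}, which is reached with the stack empty.
\end{enumerate}
The input is placed in the initial frame, and the output is read from the final frame.
\end{definition}

A plain program compiles to a stack machine in the usual way. After intermediate results have been named, the frame holds the variables in scope in the current function body; a call is a push and a return is a pop. No buried frame is needed before the return, since function bodies have no global variables. Conversely, a stack machine is described by a single recursive function on labels and frames, which makes a non-tail call at each push and returns at each pop. We therefore identify plain programs with stack machines.

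Each step takes one unit of \textbf{time}, with one adjustment, because high derivatives of a symbol return several vectors at once. Counting the argument and the result of $\op$ as one component each, the symbols $\op,\op_R,\op_{RR},\op_{RRR},\ldots$ return $1,1,2,3,5,\ldots$ components. We call this number the \textbf{weight} of the symbol and charge it to the step. Taking a reverse derivative at most doubles the weight. The \textbf{overhead} of $Q$ at $(x,a)$ is its time divided by the time of $P$ at $x$.

A set of steps in a run is \textbf{balanced} if, with each push or pop, it contains the matching pop or push. Two matched pairs are always nested or disjoint.

\section{A source transformation for recursive definitions}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For each integer $\kappa\ge1$ there is a source transformation which takes programs of width $S$ to programs of width $O(\kappa S)$, and whose overhead on a run of $T$ steps is
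\[
  O\!\left(\kappa\,4^{\sqrt{(\log T)/\kappa}}\right).
\]
The implied constants are absolute.
\end{theorem}

Fix a terminating run of $P$, with steps $1,\ldots,T$. A \emph{state} is a label together with a frame. Along the control path of the run, each step is a smooth map. Near the given input, $\den{P}$ agrees with the resulting straight-line computation, so it is this computation that we differentiate.

\subsection{The pieces of a run}

\begin{definition}
A \textbf{closed piece} is a balanced interval of steps. An \textbf{open piece} is a pair of intervals $I<I'$ such that $I\cup I'$ and the gap between $I$ and $I'$ are both balanced.
\end{definition}

A closed piece computes a map $x\mapsto y$ from its entry state to its exit state. An open piece computes a map
\[
  (x,y')\longmapsto(x',y),
\]
where $x,x'$ are the states before and after $I$, and $y',y$ are the states before and after $I'$. Here $x'$ does not depend on $y'$.

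The \emph{descriptor} of a piece $X$ consists of its endpoints and entry states, and has size $O(S)$. From the descriptor we can \emph{replay} $X$ in $O(|X|)$ steps. For an open piece, we run $I$, replace the state by $y'$, and run $I'$. A replay leaves the stack as it found it. If we store step numbers with the pushed frames, a replay also sees every matched pair in $X$, at the moment of the pop.

Choose integers $m\ge2$ and $H$ with $m^H\ge T$. For $0\le j\le H$, cut the run into consecutive \emph{cells} of length $m^{H-j}$, the last possibly shorter. A push or pop is \emph{crossing} at level $j$ if its partner lies in a different cell. For cells $A<A'$, the matched pairs with push in $A$ and pop in $A'$ form a nested \emph{family}. If this family is nonempty, with outermost pair $(u,u')$ and innermost pair $(v,v')$, we associate to it the intervals $[u,v]$ and $[v',u']$. These pairs of intervals are the open pieces of level $j$. The maximal intervals which lie in one cell and meet none of them are the closed pieces of level $j$.

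\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item The pieces of level $j$ are pieces in the sense of the definition, and partition the run. A piece of level $j$ which meets the gap of another is contained in that gap.
\item For $j<H$, each piece $X$ of level $j$ is a union of $O(m)$ pieces of level $j+1$, its \emph{children}.
\item Given the descriptor of $X$ and a step $s\in X$, three replays of $X$ find the descriptor of the child containing $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The intervals $[u,u']$ and $(v,v')$ are balanced, so $[u,v]\cup[v',u']$ is balanced. Its only crossing steps are therefore those of the family. If two intervals belonging to different families overlapped, one would contain an endpoint of the other, which is a crossing step of the wrong family. So the open pieces are disjoint.

The remaining steps are not crossing. There is no crossing step between the two ends of a non-crossing pair. Hence an interval of an open piece either contains such a pair and all the steps between its ends, or misses them all. This shows that the closed pieces are balanced. Finally, an interval which meets the gap of another piece lies inside that gap. The gap is balanced, so the same is then true of the partner interval, if there is one.

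(2) An interval which lies in one cell of level $j$, and has no crossing step of level $j$, lies in one piece of level $j$. This covers the closed pieces of level $j+1$. It also covers the open pieces whose two cells lie in the same cell of level $j$, by considering $[u,u']$. Every other family of level $j+1$ is contained in a family of level $j$. So the partitions refine one another.

The piece $X$ meets at most $2m$ cells of level $j+1$. Draw each family in $X$ as an arc between its two cells. The arcs do not cross, so they form an outerplanar graph and there are at most $4m$ of them. The cells and the intervals of these families delimit $O(m)$ closed pieces.

(3) The first replay finds the nearest crossing steps of level $j+1$ at or before $s$ and at or after $s$, within $X$ and the cell of $s$, together with their partners. If both exist and belong to the same family, then $s$ lies in the piece of that family, and a second replay finds its outermost and innermost pairs. Otherwise $s$ lies in the closed piece delimited by these steps, or by the ends of the part of its cell that lies in $X$. A third replay records the entry states. Each replay needs only a bounded number of counters and states.
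\end{proof}

The only piece of level $0$ is the whole run. A piece of level $H$ is a single assignment or test, or a single matched pair.

\subsection{The transformation}

Let $H=\kappa h$. We define a procedure $\Back$ on the pieces whose level is a multiple of $\kappa$. It computes the reverse derivative of the map of the piece. For a closed piece, $\Back(X;a)$ takes a cotangent of $y$ to a cotangent of $x$. For an open piece, $\Back(X;b',a)=(b,a')$ takes cotangents of $(x',y)$ to cotangents of $(x,y')$.

At level $H$ this takes a bounded number of steps, using $\op_R$ if the piece uses $\op$. For $X$ of level $j<H$, set $c\leftarrow a$. Then visit the intervals of the pieces $Z\subseteq X$ of level $j+\kappa$, from last to first, and act as follows.
\begin{description}
\item[Closed piece:] set $c\leftarrow\Back(Z;c)$.
\item[Second interval of an open piece:] push $c$, and set $c$ to the second component of $\Back(Z;0,c)$.
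\item[First interval of an open piece:] pop a cotangent $c'$, and set $c$ to the first component of $\Back(Z;c,c')$.
\item[Gap of $X$:] on moving from the second interval of $X$ to the first, set $a'\leftarrow c$ and then $c\leftarrow b'$.
\end{description}
Return $c$, together with $a'$ if $X$ is open.

To supply the descriptor of $Z$, the frame holds the descriptors of the pieces
\[
  X=X_j\supseteq X_{j+1}\supseteq\cdots\supseteq X_{j+\kappa}=Z
\]
which contain the current step. Whenever the sweep leaves an interval, we recompute the descriptors that have changed, coarsest first, using Lemma~\ref{lem:pieces}(3).

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replays and recursive calls leave the stack unchanged. By Lemma~\ref{lem:pieces}(1) the open pieces are well nested, so the cotangent popped at the first interval of $Z$ is the one pushed at its second interval.

A state is read by the next step and, if that step is a push, by the matching pop. These lie in the same piece. Thus each state at the start of an interval is an entry state of just one piece. We claim that after each interval is processed, $c$ is the cotangent of its entry state. For a closed piece this is the chain rule. At the second interval of an open piece, the cotangent of $y'$ does not depend on that of $x'$, because $x'$ does not depend on $y'$; so it is correct to supply $0$. At the first interval both cotangents are available, and the chain rule applies again. Correctness follows by downward induction on the level.

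Now consider one call of $\Back$ on $X$, excluding its recursive calls. Each of the descendants in the next $\kappa$ levels has at most two intervals, so it is located at most twice. Locating all the children of a piece takes $O(m)$ replays of that piece. Hence each step of $X$ is replayed $O(\kappa m)$ times, and the remaining work takes $O(\kappa m|X|)$ steps. A piece of level $i\kappa$ is the subject of at most $2^i$ calls. In total, each step of $P$ is replayed $O(\kappa m2^h)$ times and differentiated at most $2^h$ times, and the remaining work takes $O(\kappa m2^hT)$ steps.

The program $Q$ first runs $P$ to find $T$. It sets $h=\max(1,\lceil\sqrt{(\log T)/\kappa}\,\rceil)$ and $m=2^h$, so that $m^H=2^{\kappa h^2}\ge T$. It then calls $\Back$ on the whole run. The overhead is $O(\kappa4^h)$, and a frame holds $O(\kappa)$ descriptors and cotangents. Since $Q$ begins by running $P$, and $\den{\op_R}$ is defined wherever $\den{\op}$ is, $\den{Q}$ has the same domain as $R[\den{P}]$.
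\end{proof}

\section{A recursive program with no cheap gradient}\label{sec:lower}

\subsection{The program and the lower bound}

Let $\op:\real^d\to\real^d$ be an operation symbol, interpreted by $\varphi\in C^\infty(\R^d,\R^d)$. We give this space the topology of uniform convergence of all derivatives on compact sets. All symbols other than $\op,\op_R,\op_{RR},\ldots$ have arbitrary fixed interpretations. The program $\Net_d$, with inputs $n,L,x$, is
\begin{align*}
&\texttt{letrec}\ U(n,\ell,i,x):=\\
&\qquad\texttt{if}\ \ell<\tfrac12\ \texttt{then}\ \op(x)\ \texttt{else if}\ i<\tfrac12\ \texttt{then}\ 0\ \texttt{else}\\
&\qquad\texttt{let}\ u=U(n,\ell-1,n,x)\ \texttt{in}\ U\bigl(n,\ell-1,n,\,u+U(n,\ell,i-1,u)\bigr)\\
&\texttt{in}\ U(n,L,n,x).
\end{align*}
For positive integers $n,L$, write $\net_{n,L}:\R^d\to\R^d$ for the function it computes.

An evaluation of $U(n,\ell,n,-)$ is a \textbf{block} of level $\ell$. A block of level $0$ applies $\op$ once. A block of level $\ell\ge1$ evaluates $2n$ blocks of level $\ell-1$, which we name $f_1,\ldots,f_n,g_n,\ldots,g_1$ in order of evaluation. On input $s_0$ it returns $y_1$, where
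\begin{equation}\label{eq:block}
  s_i=f_i(s_{i-1}),\qquad y_{n+1}=0,\qquad y_i=g_i(s_i+y_{i+1}).
\end{equation}
This is the shape of a U-Net \cite{RFB}, nested $L$ times. The program has width $O(d)$. It evaluates $\op$ exactly $T=(2n)^L$ times and takes time $\Theta(T)$.

A \textbf{query} is a step which evaluates one of $\op,\op_R,\op_{RR},\ldots$.

\begin{theorem}\label{thm:lower}
Let $d,K,\kappa,L,n$ be positive integers with
\[
  d\ge10K,\qquad L>8\log K,\qquad n\ge200\,\kappa^2L^2(K+1)^{2\kappa+2},
\]
and put $T=(2n)^L$. Let $x,a\in\R^d$ with $a\ne0$, and let $Q$ be a plain program of width at most $\kappa d$. Then the set of $\varphi$ for which $Q$, on input $(n,L,x,a)$, returns $R[\net_{n,L}](x,a)$ using queries of total weight at most $KT/4$ is nowhere dense.
\end{theorem}

The idea is as follows. The cotangents produced while reversing $g_1,\ldots,g_n$ are needed again, in the opposite order, while reversing $f_n,\ldots,f_1$. If they are pushed as they are produced, they bury everything beneath them. The inputs of the $g_i$ must then be recomputed from a few frames, which is expensive. If they are not pushed, then either $g_i$ is reversed a second time to reproduce them, or $f_i$ is reversed in two instalments, using the linearity of the reverse derivative. So about half of the sub-blocks are reversed twice, and this happens at every level.

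The rest of this section proves the theorem.

\subsection{Variations of the interpretation}

Number the $T$ evaluations of $\op$ in $\Net_d$ in order, and call them \textbf{sites}. Write $x_p$ for the argument at site $p$, and put $z_p=\varphi(x_p)$ and $J_p=\varphi'(x_p)$. By \eqref{eq:block}, $x_1=x$, and for each $q>1$ either
\begin{equation}\label{eq:sites}
  x_q=z_{q-1}\qquad\text{or}\qquad x_q=z_{q-1}+z_{\sigma(q)}\quad\text{with }\sigma(q)<q-1 .
\end{equation}
The true cotangent $a_p$ of $z_p$ is given by $a_T=a$ and $a_p=\sum_qJ_q\tr a_q$, summed over those $q$ for which $z_p$ is a summand of $x_q$. The required answer is $J_1\tr a_1$.

We need to know what a query can reveal.

\begin{lemma}\label{lem:query}
A query of weight $k$ has a point $\xi$, tangents $v_1,\ldots,v_k$ and cotangents $w_1,\ldots,w_k$, all smooth functions of the frame, such that the next frame is a smooth function of the current frame, the vectors $\varphi(\xi)$, $\varphi'(\xi)v_i$ and $\varphi'(\xi)\tr w_i$, and finitely many derivatives of $\varphi$ at $\xi$ of order at least two.
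\end{lemma}

\begin{proof}
This is clear for $\op$. For the other symbols, each returned vector is a sum of derivative tensors of $\varphi$ at $\xi$, in which every slot but one is filled by an argument vector other than $\xi$. This holds for $\op_R$, and is preserved by pairing with a new cotangent and taking the gradient. In each of the $k$ returned vectors, the terms of order one add up to $\varphi'(\xi)v_i+\varphi'(\xi)\tr w_i$ for suitable sums $v_i,w_i$ of arguments.
\end{proof}

Operations have open domains, and tests have open outcomes. So if $Q$ halts for some $\varphi$, it follows the same control path for all nearby $\varphi$, and its frames depend continuously on $\varphi$. The set in Theorem~\ref{thm:lower} is thus a relatively closed subset of an open set, and it suffices to show that its interior is empty.

Suppose instead that it contains a nonempty open set $\mathcal U$. Shrinking $\mathcal U$, we may assume that the control path is fixed, with steps $1,\ldots,N$, and that the following hold throughout $\mathcal U$.
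\begin{enumerate}[{\bf [G.1]}]
\item The points $x_p$ are distinct.
\item Every nonempty sum of distinct products $J_{q_1}\tr\cdots J_{q_k}\tr$, with $k\ge0$ and $q_1<\cdots<q_k$, is invertible.
\item For each query and each site $p$, the point of the query is either always $x_p$ or never $x_p$. In the first case we say that the query is \textbf{at} $p$.
\item For each site $p$, every collection of cotangents of queries at $p$ has constant rank, both with and without $a_p$ adjoined.
\end{enumerate}
For [G.1], suppose that $x_1,\ldots,x_q$ are distinct. A small change of $\varphi$ supported near $x_q$ fixes these points and moves $x_{q+1}$ freely, so we may proceed by induction. Once the points are distinct, small changes of $\varphi$ move the $J_p$ independently while fixing the $x_p$. Each determinant in [G.2] is a polynomial in the $J_p$ which is nonzero when all of them are the identity, so [G.2] can be arranged. For [G.3] and [G.4], treat the finitely many continuous vectors and matrices in turn, passing each time to the open set on which the rank is largest.

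Fix $\varphi_0\in\mathcal U$, and mark its data with a superscript $0$. We build a family of interpretations in which $\theta=(z_p,J_p)_p$ is a free parameter. Define $x_p(\theta)$ by \eqref{eq:sites}. Choose disjoint closed balls around the $x_p^0$ which contain no other query point of the run for $\varphi_0$. Let $\chi_p$ be a smooth function supported in the $p$th ball and equal to $1$ near its centre. Put
\begin{align*}
  \psi_p(\xi)&=\varphi_0\bigl(\xi-x_p(\theta)+x_p^0\bigr)+(z_p-z_p^0)+(J_p-J_p^0)\bigl(\xi-x_p(\theta)\bigr),\\
  \varphi_\theta&=\varphi_0+\sum_p\chi_p\,(\psi_p-\varphi_0).
\end{align*}
For $\theta$ near $\theta^0$ we have $\varphi_\theta\in\mathcal U$. At $x_p(\theta)$, the function $\varphi_\theta$ has value $z_p$, Jacobian $J_p$, and higher derivatives independent of $\theta$. So $x_p(\theta),z_p,J_p$ are indeed the data of $\Net_d$ under $\varphi_\theta$. A query which is at no site is answered by $\varphi_0$. A query at $p$ depends on $\theta$ only through its frame and the vectors $z_p$, $J_pv_i$ and $J_p\tr w_i$.

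A \textbf{variation} is a tangent vector $(\delta z_p,\delta J_p)_p$ at $\theta^0$, and $\delta$ denotes the derivative in that direction. From now on, all other quantities are evaluated at $\theta^0$. A variation is \textbf{invisible} at a query at $p$ if
\[
  \delta z_p=0,\qquad(\delta J_p)v_i=0,\qquad(\delta J_p)\tr w_i=0\qquad\text{for all }i.
\]
It is invisible at every other kind of step by convention.

The run has a \textbf{wire} from each step $t<N$ to $t+1$, and a wire from each push to its pop. Each wire carries one frame, so at most $\kappa d$ reals. A wire \textbf{enters} a set $Y$ of steps if its target is in $Y$ and its source is not. All wires go forward in time, so induction along the run gives the following.

\begin{lemma}\label{lem:prop}
If a variation is invisible at every step of $Y$, and $\delta$ vanishes on every wire entering $Y$, then $\delta$ vanishes on all inputs and outputs of the steps of $Y$.\qed
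\end{lemma}

Call a site \textbf{light} if the queries at it have total weight at most $K$. By the assumed bound on the total weight, at least $3T/4$ sites are light.

\subsection{Recomputation above a rising stack}

A site $q>1$ is a \textbf{start} for an interval $Y$ of steps if $Y$ contains a query at $q$ which is not preceded in $Y$ by a query at $q-1$.

\begin{lemma}\label{lem:starts}
An interval entered by at most $\omega$ wires has at most $2\omega\kappa$ starts.
\end{lemma}

\begin{proof}
Colour the starts in increasing order with two colours, so that $q$ and $\sigma(q)+1$ have different colours whenever both are starts. This is possible because $\sigma(q)+1<q$. Let $\Sigma$ be the larger colour class. Consider the variations which change only the $z_{q-1}$ with $q\in\Sigma$. They form a space of dimension $|\Sigma|d$, and by \eqref{eq:sites} they satisfy $\delta x_q=\delta z_{q-1}$ for $q\in\Sigma$.

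If $|\Sigma|>\omega\kappa$, some nonzero such variation vanishes on the wires entering $Y$. Let $t$ be the first query in $Y$ at a site $q\in\Sigma$ with $\delta z_{q-1}\ne0$. By the definition of a start, the variation is invisible at all steps of $Y$ before $t$. By Lemma~\ref{lem:prop}, $\delta$ vanishes on the input of step $t$, and hence on the point of that query. But this point is $x_q(\theta)$, and $\delta x_q\ne0$.
\end{proof}

Fix a step $t^*$. Call $t\in[0,t^*]$ a \textbf{floor time} if the stack after step $t$ is no higher than it is after any step in $[t,t^*]$. Both $0$ and $t^*$ are floor times. Consecutive floor times $t<t'$ bound a \textbf{floor interval} $(t,t']$. A floor interval is either a single step, or it runs from a push to the matching pop. In the second case at most one wire leaves it. For any floor time $t$, at most one wire enters $(t,t^*]$.

\begin{lemma}\label{lem:floor}
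Let $p_1>p_2>\cdots>p_M$ be light sites, and let $Y_1<Y_2<\cdots<Y_M$ be distinct floor intervals such that $Y_j$ contains a query at $p_j$. Then $M<(K+1)^{2\kappa+2}$.
\end{lemma}

\begin{proof}
Let $t_j(p_j)$ be the given query in $Y_j$. Going down from $q=p_j$, let $t_j(q-1)$ be the last query at $q-1$ before $t_j(q)$. It exists because no wire enters $[1,N]$, which therefore has no starts.

Suppose that $M\ge(K+1)^{2\kappa+2}$, and put $I_0=\{1,\ldots,M\}$. Given $I_k$, let $j_k=\max I_k$. Classify the $j\in I_k\setminus\{j_k\}$ by the value of $t_j(p_{j_k})$, and let $I_{k+1}$ be a largest class. There are at most $K$ classes, since $p_{j_k}$ is light. So $|I_k|\ge(K+1)^{2\kappa+2-k}$, and we may choose $j^*\in I_{2\kappa+2}$. Let $t$ be the right endpoint of $Y_{j^*}$.

Let $1\le k\le2\kappa+1$. Both $j_k$ and $j^*$ lie in $I_k$, and $j_k>j^*$, so
\[
  t_{j_k}(p_{j_{k-1}})=t_{j^*}(p_{j_{k-1}})\le t<t_{j_k}(p_{j_k})\le t^* .
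\]
Hence there is a $q\in(p_{j_{k-1}},p_{j_k}]$ with $t_{j_k}(q-1)\le t<t_{j_k}(q)\le t^*$. This $q$ is a start for $(t,t^*]$. The ranges are disjoint for different $k$, so we have found $2\kappa+1$ starts, contradicting Lemma~\ref{lem:starts}.
\end{proof}

\subsection{The order in which cotangents become known}\label{sec:order}

For a site $p$ and a set $Y$ of steps, let $W_p(Y)$ be the span of the cotangents of the queries at $p$ in $Y$. Put $W_p=W_p([1,N])$, and let $V_p$ be the span of the tangents of all queries at $p$. If $p$ is light, then $W_p$ and $V_p$ have dimension at most $K$.

\begin{definition}
The set of sites \textbf{known} to $Y$ is $\Kn(Y)=\{p\text{ light}: a_p\in W_p(Y)\}$.
\end{definition}

Using a span allows $Q$ to apply $J_p\tr$ to $a_p$ in several instalments. The set $\Kn(Y)$ is monotone in $Y$. By [G.2] each $a_p$ is nonzero, so $\Kn(\emptyset)=\emptyset$.

In the true reverse computation, one cotangent enters a block $B$, at its last site. One cotangent $o(B)$ leaves it, at its first site. By [G.2], for each site $p\in B$:
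\begin{itemize}
\item $a_p$ and $o(B)$ are invertible linear functions of the entering cotangent;
\item adding a vector $e$ to $J_p\tr a_p$ changes $o(B)$ by an invertible linear function of $e$.
\end{itemize}
Let $c_i$ and $b_i$ be the cotangents entering $g_i$ and $f_i$. Reversing \eqref{eq:block}, we find that $c_1$ is the cotangent entering $B$, and
\begin{equation}\label{eq:adjoint}
  c_{i+1}=o(g_i),\qquad b_n=c_{n+1},\qquad b_i=c_{i+1}+o(f_{i+1})\quad(i<n),\qquad o(B)=o(f_1).
\end{equation}

We will use variations with $\delta z=0$ and
\begin{equation}\label{eq:rankone}
  \delta J_p=\lambda_pe_p\tr,\qquad\lambda_p\cdot a_p=1,\qquad e_p\perp V_p
\end{equation}
at a few sites $p$, and $\delta J=0$ elsewhere. To first order, such a variation adds $e_p$ to $J_p\tr a_p$. It is invisible at every query at $p$ whose cotangents are orthogonal to $\lambda_p$.

\begin{lemma}\label{lem:known}
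\begin{enumerate}
\item Every light site lies in $\Kn([1,N])$.
\item If $q\in\Kn(Y)$, and $\delta$ vanishes on the cotangents of all queries at $q$ in $Y$, then $\delta a_q\in W_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $p$ is light and $a_p\notin W_p$, choose $\lambda_p\perp W_p$ and $e_p\ne0$ as in \eqref{eq:rankone}. This variation is invisible everywhere, so $\delta$ vanishes on the output of $Q$. It does not vanish on the true answer, which is a contradiction.

(2) Choose a basis $w_1,\ldots,w_k$ of $W_q(Y)$ among these cotangents. By [G.4], near $\theta^0$ we have $a_q=\sum_i\gamma_iw_i$ with smooth coefficients $\gamma_i$. So $\delta a_q=\sum_i(\delta\gamma_i)w_i$.
\end{proof}

Let $B$ be a block of positive level. An index $i$ is \textbf{good} if both $f_i$ and $g_i$ contain a light site. Let $C\subseteq E$ be sets of steps such that no site of $B$ lies in $\Kn(C)$. Write $E_{\le t}=E\cap[1,t]$, and similarly $E_{<t}$. For a light site $p\in B$, define
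\[
  \tau(p)=\min\{t:p\in\Kn(C\cup E_{\le t})\},
\]
with $\tau(p)=\infty$ if there is no such $t$. If $\tau(p)$ is finite, it is a query at $p$ belonging to $E\setminus C$. In particular, distinct sites have distinct finite values of $\tau$.

For sub-blocks, write $B'\preceq B''$ if $\tau(p)\le\tau(q)$ for all light $p\in B'$ and $q\in B''$. A good index $i$ is \textbf{regular} for $(C,E)$ if there is a next good index $i'>i$, and
\[
  g_i\preceq g_{i'},\qquad g_i\preceq f_i,\qquad f_{i'}\preceq f_i .
\]
These relations say that cotangents become known in their natural order.

\begin{proposition}\label{prop:order}
If at most $\omega$ wires enter $C$ or $E$, then at most $4\omega\kappa+1$ good indices are not regular for $(C,E)$.
\end{proposition}

\begin{proof}
For each light $u\in B$ we have $a_u\notin W_u(C\cup E_{<\tau(u)})$. Choose $\lambda_u$ orthogonal to this space with $\lambda_u\cdot a_u=1$.

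Let $i$ be an irregular good index other than the last, and let $i'$ be the next good index. We construct a space of variations which inject a signal at one site and cancel it at one or two others. There are two cases.

\emph{Case 1: $g_i\preceq g_{i'}$ or $g_i\preceq f_i$ fails.} Choose light sites $p\in g_i$, $q\in g_{i'}$ and $r\in f_i$ with $\min(\tau(q),\tau(r))<\tau(p)$. We call $p$ the \emph{source} and $q,r$ the \emph{receivers}. For $e\in\R^d$, put $e_p=e$, and then choose $e_q$ and $e_r$ so that
\[
  \delta o(g_{i'})=0,\qquad\delta o(f_i)=0 .
\]
These choices are unique and linear in $e$. The vectors $\delta c_{i+1}$, $\delta c_{i'}$ and $\delta a_q$ are invertible linear functions of $e$. Write $F_k$ and $G_k$ for the matrices taking the cotangents entering $f_k$ and $g_k$ to those leaving them. By \eqref{eq:adjoint},
\[
  \delta b_i=\sum_{k=i}^{i'-1}F_{i+1}\cdots F_k\,G_k\cdots G_{i+1}\;\delta c_{i+1}.
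\]
The matrix here is invertible by [G.2]. So $\delta a_r$ is also an invertible linear function of $e$.

\emph{Case 2: only $f_{i'}\preceq f_i$ fails.} Choose a light source $p\in f_{i'}$ and a light receiver $r\in f_i$ with $\tau(r)<\tau(p)$. Put $e_p=e$, and choose $e_r$ so that $\delta o(f_i)=0$. Again $\delta a_r$ is an invertible linear function of $e$.

In both cases, \eqref{eq:adjoint} shows that $\delta a_u=0$ at every site $u$ outside the sub-blocks with indices in $[i,i']$. Now impose $e_u\perp V_u$ at the source and the receivers, which costs at most $3K$ dimensions. For a receiver $u$, the vectors $e$ with $\delta a_u\in W_u$ form a space of dimension at most $K$. Passing to a subspace which meets these spaces trivially costs at most $2K$ more. We obtain a space $\mathcal V_i$ of variations of the form \eqref{eq:rankone}, with
\[
  \dim\mathcal V_i\ge d-5K\ge d/2,
\]
every nonzero member of which satisfies $\delta a_u\notin W_u$ at each of its receivers.

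Suppose that there are more than $4\omega\kappa$ such indices $i$. Taking those in even positions, or those in odd positions, in the list of good indices, we get more than $2\omega\kappa$ of them with disjoint ranges $[i,i']$. The direct sum of their spaces $\mathcal V_i$ has dimension greater than $\omega\kappa d$. It therefore contains a nonzero variation which vanishes on every wire entering $C$ or $E$.

Consider the sources and receivers of its nonzero summands, and let $u$ be the one with least $\tau$. By construction $u$ is a receiver, and $t=\tau(u)$ is finite. By the choice of the vectors $\lambda$, the variation is invisible on $C\cup E_{<t}$. Every wire entering this set enters $C$ or $E$, so Lemma~\ref{lem:prop} applies to it. The input of step $t$ either comes from this set or enters $E$. Hence $\delta$ vanishes on the cotangents of all queries in $C\cup E_{\le t}$, and Lemma~\ref{lem:known}(2) gives $\delta a_u\in W_u$. But the ranges are disjoint, so only the summand to which $u$ belongs contributes to $\delta a_u$. This contradicts the choice of that summand's space.
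\end{proof}

\subsection{Reverse passes multiply}\label{sec:passes}

\begin{definition}
A \textbf{pass} through a block $B$ is a pair $C\subseteq E$ of sets of steps such that every light site of $B$ lies in $\Kn(E)\setminus\Kn(C)$. Its \textbf{window} is $E\setminus C$. Its \textbf{boundary} is the number of wires which enter $C$ or $E$.
\end{definition}

The window of a pass contains a query at each light site of $B$. A pass through $B$ is also a pass through each sub-block. We say that a pass of boundary $\omega$ \textbf{doubles} a sub-block if that sub-block has two passes, each of boundary at most $\omega+1$, whose windows are disjoint subsets of the window of the given pass.

\begin{proposition}\label{prop:double}
Let $(C,E)$ be a pass of boundary $\omega<L$ through a block of positive level. For all but at most $n/4$ good indices $i$, the pass doubles $f_i$ or $g_i$.
\end{proposition}

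\begin{proof}
Put $\beta=4L\kappa+1$ and $M=(K+1)^{2\kappa+2}$. Let $\tau$ be defined by $(C,E)$; it is finite on the light sites of the block. Discard the irregular good indices. By Proposition~\ref{prop:order} there are at most $\beta$ of them, and the last good index is among them. The others therefore form at most $\beta$ strings of consecutive good indices. For one such string $i_1<\cdots<i_k$ we have
\[
  g_{i_1}\preceq\cdots\preceq g_{i_k}\preceq f_{i_k}\preceq\cdots\preceq f_{i_1}.
\]
Let $t^*$ be the largest value of $\tau$ on $g_{i_k}$. Then $\tau\le t^*$ on the light sites of each $g_{i_j}$, and $\tau>t^*$ on those of each $f_{i_j}$.

Choose a light site $p_j\in g_{i_j}$ for each $j$. The $g_i$ are evaluated in decreasing order of $i$, so $p_1>\cdots>p_k$, while $\tau(p_1)<\cdots<\tau(p_k)$. By Lemma~\ref{lem:floor}, the queries $\tau(p_j)$ lie in fewer than $M$ floor intervals for $t^*$.

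Fix one of these intervals, $Y=(t,t']$. The $j$ with $\tau(p_j)\in Y$ are consecutive. Discard the first and the last of them. For each remaining index $i=i_j$, all values of $\tau$ on $g_i$ lie between $\tau(p_{j-1})$ and $\tau(p_{j+1})$, and hence in $Y$. If any index remains, then $Y$ has more than one step, so at most one wire leaves it. Put
\[
  Z=C\cup(E\setminus Y).
\]
A wire entering $Z$ must enter $C$, enter $E$, or leave $Y$. So at most $\omega+1\le L$ wires enter $Z$. Apply Proposition~\ref{prop:order} to the pair $(\emptyset,Z)$, and discard the at most $\beta$ indices which are not regular for it. Each index $i$ that is left satisfies $g_i\preceq f_i$ with respect to $(\emptyset,Z)$. So at least one of the following holds.
\begin{description}
\item[Every light site of $g_i$ lies in $\Kn(Z)$.] Then
\[
  (C\cup E_{\le t},\;C\cup E_{\le t'})\qquad\text{and}\qquad(C,\;Z)
\]
are passes through $g_i$. Their windows are $(E\setminus C)\cap Y$ and $(E\setminus C)\setminus Y$.
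\item[No light site of $f_i$ lies in $\Kn(Z)$.] Then
\[
  (Z,\;E)\qquad\text{and}\qquad(C\cup E_{\le t^*},\;E)
\]
are passes through $f_i$. The first has window $(E\setminus C)\cap Y$, and the window of the second lies after $t^*$.
\end{description}
A wire entering a set of the form $C\cup E_{\le s}$ must enter $C$ or $E$. So all four passes have boundary at most $\omega+1$, and in either case a sub-block is doubled.

The total number of discarded indices is at most
\[
  \beta+\beta M(2+\beta)\le2\beta^2M\le50\,\kappa^2L^2M\le n/4 .\qedhere
\]
\end{proof}

The two alternatives in this proof are the two strategies described after Theorem~\ref{thm:lower}: reversing $g_i$ again, and reversing $f_i$ in instalments. It remains to count. The extra passes might be concentrated on a few sites, so we average their logarithms.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We assign to each block $B$ a nonempty family of $\mu(B)$ passes with pairwise disjoint windows. The outermost block receives the single pass $(\emptyset,[1,N])$. This is a pass by Lemma~\ref{lem:known}(1), and it has boundary $0$. From each pass of $B$, a sub-block $B'$ receives two passes if it is doubled, and the pass itself otherwise. Passes at level $\ell$ then have boundary at most $L-\ell$, so Proposition~\ref{prop:double} applies at every positive level.

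Let $\rho(B')\in[0,1]$ be the fraction of the passes of $B$ which double $B'$. Then $\mu(B')=\mu(B)(1+\rho(B'))$, and so
\begin{equation}\label{eq:log}
  \log\mu(B')\ge\log\mu(B)+\rho(B').
\end{equation}
Write $|B|$ for the number of sites in $B$, and $\nu(B)$ for the number of light sites. Each sub-block has $|B|/2n$ sites, so
\[
  \min\bigl(\nu(f_i),\nu(g_i)\bigr)\ge\nu(f_i)+\nu(g_i)-\frac{|B|}{2n}.
\]
The minimum is $0$ unless $i$ is good. By Proposition~\ref{prop:double}, the sub-blocks doubled by any one pass therefore contain at least
\[
  \sum_{i=1}^n\min\bigl(\nu(f_i),\nu(g_i)\bigr)-\frac n4\cdot\frac{|B|}{2n}\;\ge\;\nu(B)-\frac58|B|
\]
light sites. Averaging over the passes of $B$ gives $\sum_{B'}\nu(B')\rho(B')\ge\nu(B)-\frac58|B|$.

Let $\Phi_\ell=\sum_B\nu(B)\log\mu(B)$, summed over the blocks of level $\ell$. At least $3T/4$ sites are light, so \eqref{eq:log} gives
\[
  \Phi_{\ell-1}\ge\Phi_\ell+\tfrac34T-\tfrac58T=\Phi_\ell+\tfrac18T .
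\]
Since $\Phi_L=0$, we have $\Phi_0\ge LT/8$. On the other hand, a block of level $0$ is a single site. If that site is light, each of its disjoint windows contains a query at it, so it has at most $K$ passes. Hence $\Phi_0\le T\log K$, contradicting $L>8\log K$.
\end{proof}

\section{The optimal overhead}\label{sec:cons}

We first put the lower bound in a form that quantifies over programs.

\begin{corollary}\label{cor:generic}
There is an absolute constant $c_1$ with the following property. Let $\kappa\ge1$ and $1\le K\le d/10$ be integers. There are $L$ and $n_0$ with
\[
  \log\,(2n_0)^L\le c_1\kappa\log^2(2K)
\]
such that the following hold for all $n\ge n_0$, with $T=(2n)^L$.
\begin{enumerate}
\item Let $Q$ have width at most $\kappa d$ and compute the reverse derivative of $\Net_d$ in every interpretation. Then, for some interpretation and some input with parameters $n,L$, the time of $Q$ exceeds $KT/4$.
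\item Suppose that only countably many symbols and constants are available. Then there is a single smooth $\varphi$, independent of $Q,\kappa,K,n$, for which the same time bound holds for every $Q$ of width at most $\kappa d$ that is correct for this $\varphi$. In fact, the set of such $\varphi$ is comeagre.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $L=\lfloor8\log K\rfloor+1$ and $n_0=200\kappa^2L^2(K+1)^{2\kappa+2}$. Then $L=O(\log2K)$ and $\log2n_0=O(\kappa\log2K)$. Fix any $x$ and any $a\ne0$. Part (1) is immediate from Theorem~\ref{thm:lower}. For (2), there are countably many choices of $Q,\kappa,K,n$, and each excludes a nowhere dense set. The space $C^\infty(\R^d,\R^d)$ is completely metrizable, so Baire's theorem applies.
\end{proof}

\begin{corollary}[Failure of the cheap gradient principle]\label{cor:cheap}
For $d\ge10$, every source transformation has overhead $\Omega(d)$ on arbitrarily long runs of $\Net_d$, for a suitable interpretation. The constant is absolute, and there is no restriction on the width or size of the transformed program. Forward mode has overhead $O(d)$ on all runs of $\Net_d$.
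\end{corollary}

\begin{proof}
The transformed program has some finite width, say at most $\kappa d$. Apply Theorem~\ref{thm:lower} with $K=\lfloor d/10\rfloor$, a fixed admissible $L$, and all large $n$. By Baire's theorem one interpretation serves for all these $n$.

For the upper bound, carry a tangent alongside each frame. The tangent $\varphi'(\xi)v$ is the second component of $\op_{RR}((\xi,0),v)$. One such run for each of the $d$ coordinate directions, paired with $a$, gives the reverse derivative.
\end{proof}

Let $c_0$ be an absolute constant such that the transformation of Theorem~\ref{thm:upper} multiplies widths by at most $c_0\kappa$.

\begin{corollary}[The optimal overhead]\label{cor:tight}
There are absolute constants $c_2,c_3>0$ such that the following holds whenever $\log T\ge c_2\kappa$. Consider the source transformations which multiply widths by at most $c_0\kappa$. Their least worst-case overhead, taken over all plain programs, interpretations, and runs of at most $T$ steps, lies between
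\[
  2^{\,c_3\sqrt{(\log T)/\kappa}}\qquad\text{and}\qquad O\!\left(\kappa\,4^{\sqrt{(\log T)/\kappa}}\right).
\]
For large $T$ and $\kappa\le\log T/(\log\log T)^2$, it is therefore $2^{\Theta(\sqrt{(\log T)/\kappa})}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $d=10K$. The transform of $\Net_d$ has width $O(\kappa d)$. By Corollary~\ref{cor:generic}(1), it has overhead $\Omega(K)$ on a run of $2^{O(\kappa\log^2(2K))}$ steps. Choose $K$ as large as possible subject to this bound being at most $T$. Then $\log 2K=\Omega(\sqrt{(\log T)/\kappa})$, and a large enough $c_2$ absorbs the constant factors. In the stated range of $\kappa$ we have $\log\kappa\le\sqrt{(\log T)/\kappa}$, which gives the last claim.
\end{proof}

\section{Potential extensions}

The results locate the obstruction quite precisely. A program built from while-loops alone needs no stack, so its transform can push every frame and then sweep back, at constant overhead. For a recursive program, the same algorithm works with two stacks: one holds the tape, and the other holds first the pending calls and then the pending cotangents. Adding lists or function values to the target language is therefore enough. Corollary~\ref{cor:cheap} shows that some addition is necessary, and that larger frames are not a substitute.

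The proof of Theorem~\ref{thm:lower} uses the program $Q$ only through one locally constant control path. It is therefore unaffected by unbounded discrete storage, such as a tape of branch decisions, or by choosing a different program for each $n$ and $L$. What the target language lacks is a second place to keep real values.

Three questions remain open here. First, our two bounds have different constants in the exponent. Second, the lower bound concerns exact derivatives. Its rank arguments do not apply directly to approximate or stochastic gradients. Third, it treats $\op$ as a generic smooth map, which is the natural setting for a transformation that must respect every interpretation. For a program using only addition and multiplication, a transformation could also exploit algebraic identities, and we do not know whether the same bound holds.

\end{document}
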